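# Who Needs a Supermajority? Optimal Inflation Bounds for Asynchronous Money with Signatures

Claude

*Autonomous unpublished manuscript*

## Abstract

Asynchronous payment systems avoid consensus, but they need more than two thirds of their $N$ validators to cooperate. We determine exactly how much money can be counterfeited beyond this threshold. We consider deterministic systems with ideal signatures, a fixed set of validators and unboundedly many clients. Payments are irrevocable, and correct clients must be able to spend everything they have accepted whenever at most $t$ validators deviate. Over the whole lifetime of such a system, the best possible bound on the factor by which $f$ colluding validators can multiply the money supply is

$$1+\left\lfloor \max\left\{\frac{f}{N-2t},\ \frac{t}{N-t-f}\right\}\right\rfloor$$

if $t<N/2$ and $f<N-t$. Otherwise no bound is possible. One protocol, Affidavit, attains the bound for all $f$ at once. It uses no consensus, timing assumption or rollback, and counterfeit money remains spendable. A simple majority of correct validators therefore suffices for money with bounded inflation. For example, if $f\le t<2N/5$, the supply never more than doubles. Without signatures, inflation is unbounded once $f=t\ge N/3$. As an application, we find the least non-withdrawable validator bond for which counterfeiting yields no joint profit in a system that a coalition cannot hold to ransom.

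## 1 Introduction

Distributed monetary systems do not need consensus. When every account has one owner, one reliable broadcast [5] per payment is enough, and $N$ validators can carry it out deterministically in an asynchronous network [2, 3, 4]. These systems do need a supermajority: more than two thirds of the validators must cooperate. Georghiades, Streit and Garg [1] argue that cooperation cannot be taken for granted among validators with economic interests, and their Hearsay protocol replaces correct agents by rational ones. They leave two threats open. When the Byzantine agents fall silent, one rational agent can block a payer and demand a ransom. Rational agents can also collude.

Both threats take the number of deviating validators past $N/3$, where quorums small enough to bypass a ransomer also permit double spending. We therefore ask what is left of a monetary system past that point. Existing approaches fall into three groups.

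The first group, which includes the standard consensus-free systems, gives no guarantee there. The second detects a fork and repairs it, by rolling back payments or by compensating victims [7, 8]. These protocols use consensus and assumptions about timing. The third group stays asynchronous and bounds how many times one transaction output can be spent [6]. It does not promise that the victims can spend what they received.

The obstacle to making that promise is compounding. If both copies of a double-spent coin remain good money, an attacker can collect both, spend each of them twice, and continue. With the usual single round of signed votes, the supply can grow without limit (Section 4.1).

In this work we show that the supply can be kept bounded forever, and we find the best bound. Call a system *$t$-live* if payments between correct clients complete whenever at most $t$ validators deviate. Its *inflation at $f$* is the worst-case ratio of the money supply to the initial supply when at most $f$ validators, and any number of clients, deviate. Define

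$$\rho(f)=1+\left\lfloor \max\left\{\frac{f}{N-2t},\ \frac{t}{N-t-f}\right\}\right\rfloor \tag{1}$$

if $t<N/2$ and $f<N-t$, and $\rho(f)=\infty$ otherwise.

**Theorem 1.1.** *Consider deterministic asynchronous systems with ideal signatures, $N$ fixed validators and unboundedly many clients. Every $t$-live monetary system has inflation at least $\rho(f)$ at $f$. For every $t<N/2$ there is a $t$-live monetary system whose inflation is exactly $\rho(f)$ at every $f$.*

The table takes $N=100$ and $t=45$. It compares $\rho(f)$ with the optimal number of times a single output can be spent, which is $\lfloor (N-f)/(N-t-f)\rfloor$ [6].

| $f$ | 9 | 10 | 20 | 30 | 40 | 45 | 50 |
|---|---|---|---|---|---|---|---|
| Spends of one output | 1 | 2 | 2 | 2 | 4 | 5 | 10 |
| Lifetime inflation $\rho(f)$ | 1 | 2 | 3 | 4 | 5 | 5 | 10 |

For $f\ge t$ the two quantities coincide, so an unlimited sequence of attacks can be held to the yield of one. For $f<t$ repetition can help the attacker, but each further copy of the supply costs $N-2t$ validators.

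Our contributions are the following.

- **Sworn Broadcast**, a primitive in which the number of coexisting copies of a coin is bounded in terms of the number of validators that have provably misbehaved.
- **The Affidavit protocol**, which attains $\rho$ for every $t<N/2$. Its latency depends only on $t/N$.
- **Matching lower bounds**, and a proof that without signatures inflation is unbounded when $f=t\ge N/3$.
- **An incentive analysis of ransom and collusion.** With $b$ Byzantine validators and a coalition of $k$ others, a system with non-withdrawable bonds can keep payments flowing and deny the deviators any joint profit from counterfeiting if and only if $N>2(b+k)$. We determine the least bond. We do not model the cost of sending messages.

Section 2 reviews related work and Section 3 gives the model. Section 4 presents Sworn Broadcast and contains the main argument. Section 5 presents Affidavit and the lower bounds, whose proofs are in Appendix A. Section 6 treats incentives, and Section 7 discusses future work.

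## 2 Related Work

Guerraoui et al. [2] showed that asset transfer does not require consensus. Astro [3] and FastPay [4] are practical designs, and Hearsay [1] adds fees and retaliation for rational agents. All assume fewer than $N/3$ Byzantine validators. Exact safety requires $N>2t+f$ by the classical partition argument [19], and separate thresholds for safety and liveness are studied in [18]. This is the case $\rho(f)=1$ of Theorem 1.1.

The closest work is that of Bezerra and Kuznetsov [6]. They determine the optimal number of times one output can be spent, for general quorum systems. Their specification lets a process answer with an accusation, instead of acceptance, whenever a payment depends on a double spend. Their bound counts the direct spends of one output. We require accepted money to stay spendable, and we count all descendants of a coin through any number of double spends. The second term of (1) comes from their bound. Earlier, Li and Mazières [12] limited the damage beyond one third by keeping forked histories apart.

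Lewis-Pye and Roughgarden [7] obtain tight bounds on the number of consistency violations in state machine replication. Their protocol rolls back transactions and assumes a delay bound around the time of an attack, and they show that bounded rollback is impossible without one. ZLB [8] merges forks and covers double spends from deposits. STAKE [9], building on TRAP [10], uses deposits and rewards for betrayal, and notes that successive double spends compound. ZLB and STAKE use consensus in partial synchrony, and they size deposits using an assumed probability that an attack succeeds. Our bounds hold under every schedule.

Our protocol uses familiar components. Signed messages that cite their causal past expose equivocation, as in Hashgraph [13]. Iterated quorums over such messages resemble the summits of Highway [14]. Exchanging certificates to obtain accountability appears in [11]. The stable statements of Lemma 4.4 are analogous to the stable vectors of Attiya et al. [15], and Theorem 5.6 adapts the covering technique of Fischer, Lynch and Merritt [16]. To our knowledge, the bound on compounded double spending and the attack that matches it are new.

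## 3 Model

There are $N$ *validators* and an unbounded number of *clients*. Processes run deterministic protocols and communicate over authenticated channels, which may delay and reorder messages arbitrarily. A process is *correct* if it follows the protocol and *faulty* otherwise, whether its motives are Byzantine or rational. Faulty processes may coordinate freely, and any number of clients may be faulty. An execution is *fair* if correct processes keep taking steps and all messages between them are eventually delivered. Signatures and hashes are ideal, except in Theorem 5.6. Our upper bounds also cover the setting of [1], where each validator is also a client.

Initially one client $c_0$ holds all $X\ge1$ units of money. Any other distribution can be reached by payments. A correct client may *issue* a payment to another client, of any positive integer amount up to its balance, and the payee may later *accept* it. A correct client's *balance* is its initial money, plus the payments it has accepted, minus those it has issued. Acceptance is never undone. A monetary system is *$t$-live* if it has the following properties.

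**Validity.** In every fair execution with at most $t$ faulty validators, every payment issued by a correct client to a correct client is eventually accepted.

**Integrity.** A correct client accepts only payments addressed to it, each at most once. If the payer is correct, the payment was previously issued.

Validity makes no exception for money with a double spend in its history.

The *supply* is the sum of the correct clients' balances and of the payments between correct clients that are issued but not yet accepted. Equivalently,

$$\text{supply}=\text{initial money of correct clients}+\text{accepted from faulty clients}-\text{issued to faulty clients}, \tag{2}$$

where the last two terms are summed over correct clients. The *overdraft* is the supply minus $X$. It is the amount that faulty clients have spent beyond what they were given. The *inflation at $f$* is the supremum of $\text{supply}/X$ over finite executions with at most $f$ faulty validators. A protocol may depend on $t$, but it does not know $f$.

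Throughout, $q=N-t$ is the quorum size and $g=N-2t=q-t$. When $t<N/2$, any two quorums share at least $g\ge1$ validators, and we put

$$s=1+\lfloor t/g\rfloor,\qquad L=\binom{s+1}{2}+s .$$

Note that $sg>t$. Comparing $f(q-f)$ with $gt$ shows that $\rho(f)=1+\lfloor f/g\rfloor$ for $f\le t$, and that $\rho(f)=\lfloor (N-f)/(q-f)\rfloor$ for $t\le f<q$. In particular $\rho(t)=s$.

## 4 Sworn Broadcast

Assume $t<N/2$. In this section we need only the following facts about transactions. There is a *genesis* transaction. Every other transaction is signed by a client, has a payee, and names one or more earlier transactions as its *parents*. Some pairs of distinct transactions *conflict*.

A *statement* is a message signed by a validator that lists finitely many transactions and refers to finitely many earlier statements. The set $\operatorname{past}(\sigma)$ consists of $\sigma$ and all statements reachable from it by references. A *record* is a finite set of statements closed under references. It *mentions* a transaction if one of its statements lists it.

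A record $D$ *convicts* a validator if it contains two statements by that validator, neither of which is in the past of the other. Write $E(D)$ for the set of convicted validators and $e(D)=|E(D)|$. Enlarging $D$ can only enlarge $E(D)$.

Sworn Broadcast specifies when a transaction is *final* in a record. Its safety guarantee concerns the following object, which will describe the history of one coin.

**Definition 4.1 (Spending tree).** A spending tree is a finite rooted tree whose nodes are labeled by transactions, such that the label of a node is a parent of the label of each of its children, and distinct siblings have conflicting labels. A label may occur at several nodes. An *antichain* is a set of nodes, none of which is an ancestor of another.

The primitive has three properties.

**Validity.** Consider a fair execution with at most $t$ faulty validators. Suppose that every correct validator receives $\tau$, that no transaction conflicting with $\tau$ is ever signed, and that every parent of $\tau$ eventually becomes final in every correct validator's record. Then $\tau$ also does, and its payee is sent a record in which it is final.

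**Accuracy.** No record convicts a correct validator.

**Bounded Branching.** If the labels of an antichain of $m$ nodes of a spending tree are all final in a record $D$, then $m\le\rho(e(D))$.

### 4.1 Protocol Description

We first explain why one round of votes is not enough. Suppose that a transaction were final once $q$ validators had signed it, and that correct validators never signed conflicting transactions. Let $t\ge1$, and split the validators into sets $A$ and $B$ of size $t$ and a faulty set $I$ of size $g$. A faulty client has $A\cup I$ sign a payment to an accomplice and $B\cup I$ sign a conflicting payment to a victim. Only the victim is shown the second set of signatures, and its messages are delayed. No correct validator has evidence against $I$, so the accomplice can repeat the attack with a new victim, indefinitely. The same $g$ validators cause unbounded inflation, whereas $\rho(g)=2$.

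Sworn Broadcast uses several rounds, so that evidence spreads before a transaction becomes final.

**Definition 4.2 (Support).** Let $\tau$ be a transaction other than genesis.

- A statement $\sigma$ *supports $\tau$ at grade $0$* if $\operatorname{past}(\sigma)$ mentions $\tau$, mentions no transaction that conflicts with $\tau$, and every parent of $\tau$ is final in $\operatorname{past}(\sigma)$.
- It *supports $\tau$ at grade $j+1$* if it supports $\tau$ at grade $j$ and there are $q$ validators, none convicted by $\operatorname{past}(\sigma)$, each of which has a statement in $\operatorname{past}(\sigma)$ supporting $\tau$ at grade $j$.

A transaction is *final* in $D$ if it is genesis or some statement in $D$ supports it at grade $L$.

The definition is by induction on the ancestry of $\tau$ and then on $j$. Support depends only on a statement's own past. Finality is therefore permanent, even if a conflict or a conviction comes to light later.

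**Algorithm 1: Sworn Broadcast at validator $v$**

```
Local variables: a record D and a set T of transactions, both initially empty

On receiving transactions T' and a record D':
    D ← D ∪ D'
    T ← T ∪ T' ∪ {transactions mentioned by D'}
    σ ← the statement by v that lists T and refers to every statement in D
    if σ supports some τ at a grade j ≤ L,
       and no earlier statement by v supports τ at grade j:
        sign σ and add it to D
        send D to all validators (including v) and to the payee of each such τ
```

Malformed messages are ignored. A validator signs at most $L+1$ statements on account of one transaction, so a transaction costs $O(LN^2)$ messages. We make no attempt to keep these messages short.

### 4.2 Correctness

**Theorem 4.3.** *For $t<N/2$, Sworn Broadcast satisfies Validity, Accuracy and Bounded Branching.*

The idea behind Bounded Branching is as follows. Two branches that are unaware of each other have quorums whose common members are all convicted. A branch that already contains several copies of a coin knows of earlier convictions, and its quorum must avoid the convicted validators. Duplicating such a branch thus convicts more validators, at a rate of $g$ per additional copy.

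The difficulty is that members of one quorum may know different things, and correct validators may have taken part in both branches. The first lemma descends through the grades to find quorums whose members agree on which nodes they know.

A statement *supports a node* if it supports the node's label. A record *witnesses* a node at grade $j$ if one of its statements supports the node at grade $j$.

**Lemma 4.4.** *Let $J$ be a set of $m$ non-root nodes of a spending tree, and let $\theta\ge0$ and $r\ge1$ be integers. For a statement $\sigma$, let $K(\sigma)$ be the set of nodes of $J$ that $\operatorname{past}(\sigma)$ witnesses at grade $\theta$. Suppose that for each $u\in J$ the record $D$ contains a statement $\sigma_u$ that supports $u$ at grade $\theta+r$ and has $|K(\sigma_u)|\le r$. Put $e=e(D)$.*

*Then there are statements $\pi_1,\dots,\pi_p$, with $p\le m$ and each in the past of some $\sigma_u$, such that:*

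1. *the sets $K(\pi_i)$ are nonempty and cover $J$;*
2. *each $e_i=e(\operatorname{past}(\pi_i))$ is at most $t$;*
3. *if $e_i\ge(|K(\pi_i)|-1)g$ for all $i$, then*
$$mg+p(t-e)\le N-e. \tag{3}$$

*Proof.* If $\sigma'\in\operatorname{past}(\sigma)$, then $K(\sigma')\subseteq K(\sigma)$. Call a statement $\pi$ *stable* if there is a set $Q(\pi)$ of $q$ validators, none convicted by $\operatorname{past}(\pi)$, each of which has a statement $\sigma'\in\operatorname{past}(\pi)$ with $K(\sigma')=K(\pi)$.

We claim that if $\sigma$ supports $u\in J$ at grade $\theta+h$, with $h\ge1$ and $|K(\sigma)|\le h$, then $\operatorname{past}(\sigma)$ contains a stable $\pi$ with $u\in K(\pi)$. We use induction on $h$. Definition 4.2 gives $q$ statements $\sigma'\in\operatorname{past}(\sigma)$ that support $u$ at grade $\theta+h-1$. Their authors are distinct and are not convicted by $\operatorname{past}(\sigma)$. Each satisfies $u\in K(\sigma')\subseteq K(\sigma)$. If $K(\sigma')=K(\sigma)$ for all of them, then $\sigma$ is stable. This is necessarily the case when $h=1$. Otherwise some $\sigma'$ has $1\le|K(\sigma')|\le h-1$, and the induction hypothesis applies to it. This proves the claim.

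Apply the claim to each $\sigma_u$. Among the resulting sets $K(\pi)$, keep the distinct ones that are maximal under inclusion, and let $\pi_1,\dots,\pi_p$ be stable statements that realize them. Property 1 follows. Property 2 holds because $\operatorname{past}(\pi_i)$ convicts no member of $Q(\pi_i)$.

Suppose that $v\in Q(\pi_i)\cap Q(\pi_j)$ with $i\ne j$. Then $v$ has statements in $D$ whose sets are $K(\pi_i)$ and $K(\pi_j)$. These sets are incomparable, so neither statement is in the past of the other, and $v\in E(D)$. Hence the sets $Q(\pi_i)\setminus E(D)$ are pairwise disjoint. Moreover, $Q(\pi_i)$ avoids $e_i$ members of $E(D)$, so it contains at most $e-e_i$ of them. Therefore

$$\sum_{i=1}^p (q-e+e_i)\le N-e .$$

Under the hypothesis of property 3, the $i$-th term is at least $(t-e)+|K(\pi_i)|g$, because $q-g=t$. Since $\sum_i|K(\pi_i)|\ge m$, we obtain (3). ∎

**Lemma 4.5.** *Let $J$ be an antichain of $m$ nodes of a spending tree, where $1\le m\le s+1$. If a record $D$ with $e(D)\le t$ witnesses every node of $J$ at grade $\binom m2$, then $e(D)\ge(m-1)g$.*

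*Proof.* We use induction on $m$. The case $m=1$ is trivial, so let $m\ge2$. Then the root is not in $J$. Repeated use of the grade $0$ condition gives the following fact.

> (∗) A record that witnesses a node at any grade witnesses each of its non-root proper ancestors at grade $L$. It mentions the labels of the node and of those ancestors.

We first move the nodes of $J$ up to the points where their branches separate. For $u\in J$, let $u'$ be the highest node on the path from $u$ to the root whose subtree contains no other node of $J$. The nodes $u'$ form an antichain $J'$ of size $m$. By (∗) and $\binom m2\le L$, the record $D$ witnesses each of them at grade $\binom m2$.

The subtree of the parent of $u'$ contains $u$ and some other $w\in J$. Hence $u'$ has a sibling $y$ that equals $w'$ or is an ancestor of $w'$. If $\sigma$ supports $u'$, then $\operatorname{past}(\sigma)$ does not mention the label of $y$, which conflicts with that of $u'$. By (∗), $\operatorname{past}(\sigma)$ does not witness $w'$ at any grade.

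Apply Lemma 4.4 to $J'$ with $\theta=\binom{m-1}2$ and $r=m-1$. Here $\theta+r=\binom m2$, and the previous paragraph gives $|K(\sigma_{u'})|\le m-1$. Each $K(\pi_i)$ is thus a proper subset of $J'$, so $p\ge2$. The record $\operatorname{past}(\pi_i)$ convicts at most $t$ validators and witnesses the antichain $K(\pi_i)$ at grade $\theta\ge\binom{|K(\pi_i)|}2$. By induction, $e_i\ge(|K(\pi_i)|-1)g$. So (3) holds, and since $e\le t$ and $p\ge2$,

$$mg+2(t-e)\le N-e .$$

This rearranges to $e\ge mg-(N-2t)=(m-1)g$. ∎

*Proof of Theorem 4.3.* **Accuracy.** Each statement of a correct validator refers to all its earlier statements.

**Validity.** We show by induction on $j\le L$ that every correct validator signs a statement supporting $\tau$ at grade $j$. Once it holds $\tau$ and the parents of $\tau$ are final in its record, every statement it forms supports $\tau$ at grade $0$. For the inductive step, it eventually receives grade $j$ statements from all correct validators. There are at least $q$ of them, and none is convicted. The statement it then forms supports $\tau$ at every grade up to $j+1$, so it signs such a statement unless it already has one. Its first grade $L$ statement makes $\tau$ final in its record, which it sends to the payee.

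**Bounded Branching.** Let $J$ be the antichain and $e=e(D)$. We may assume $m\ge2$ and $e<q$. Since $sg>t$, Lemma 4.5 gives the following fact.

> (∗∗) A record that convicts at most $t$ validators witnesses at most $s$ nodes of $J$ at grade $\binom{s+1}2$.

If $e\le t$, then $m\le s$ by (∗∗), and Lemma 4.5 gives $m\le1+e/g$.

If $e>t$, apply Lemma 4.4 with $\theta=\binom{s+1}2$ and $r=s$, so that $\theta+r=L$. The past of a statement $\sigma_u$ of positive grade convicts at most $t$ validators, so $|K(\sigma_u)|\le s$ by (∗∗). Lemma 4.5 applied to $\operatorname{past}(\pi_i)$ gives $e_i\ge(|K(\pi_i)|-1)g$, so (3) holds. Since $p\le m$ and $t-e<0$,

$$N-e\ \ge\ mg+m(t-e)=m(q-e).$$

Thus $m\le1+t/(q-e)$. In both cases $m\le\rho(e)$. ∎

## 5 The Affidavit Protocol

### 5.1 Protocol Description

An *output* of a transaction has an owner and a positive integer amount. Genesis has one output, giving $X$ to $c_0$. Any other transaction is signed by its payer and has a nonempty set of *inputs*. These are outputs of earlier transactions, its parents, and they must be owned by the payer. The transaction has one output for the payee and possibly a change output for the payer. Its inputs and outputs have equal total value. Two distinct transactions *conflict* if they share an input.

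Validators run Algorithm 1 and clients run Algorithm 2. A payment is identified with its transaction.

**Algorithm 2: Affidavit at a client**

```
Local variables: a record R, initially empty
                 a wallet W, initially the client's genesis output, if any

Pay(payee d, amount x), where 0 < x ≤ value(W):
    sign τ with inputs W, paying x to d and any remainder as change
    W ← the change output of τ, if any
    send τ and R to all validators

On receiving a record D:
    for each payment τ to this client that is final in D and not yet accepted:
        accept τ and add its payee output to W
        R ← R ∪ D, and send R to all validators
```

If the parents of a correct client's payment are final in its record and at most $t$ validators are faulty, the payment takes at most $L+2$ message delays. This is $4$ for $t<N/3$ and at most $7$ for $t<2N/5$.

### 5.2 Protocol Properties

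**Theorem 5.1.** *For $t<N/2$, Affidavit is $t$-live. At any point of any execution, the supply is at most $\rho(e(D))X$, where $D$ is the union of the correct clients' records.*

We prove the theorem through two lemmas.

**Lemma 5.2.** *Affidavit satisfies Validity and Integrity.*

*Proof.* Integrity follows from the payer's signature and Algorithm 2. A correct client's wallet is worth its balance, and an output enters the wallet at most once. So no transaction ever conflicts with one of its transactions.

For Validity, use induction on the client's transactions in the order issued. Each parent of such a transaction is genesis, a payment that is final in the record sent with it, or the client's own previous transaction. In each case the parent eventually becomes final at every correct validator. Validity of Sworn Broadcast now applies, and a correct payee accepts. ∎

**Lemma 5.3.** *Let $D$ be any record and $\mathcal T$ the set of transactions final in $D$. The outputs of $\mathcal T$ that are not inputs of any transaction in $\mathcal T$ have total value at most $\rho(e(D))X$.*

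*Proof.* By Definition 4.2, $\mathcal T$ contains the parents of its members. Divide every output into units. For each transaction other than genesis, fix a bijection between its output units and its input units, and make each output unit a child of the corresponding input unit. This gives a forest whose roots are the $X$ genesis units.

Label each unit by the transaction that created it. Two children of one unit belong to distinct transactions that share an input, so each tree is a spending tree. Unspent units are leaves, and the leaves of a tree form an antichain. By Bounded Branching, each tree has at most $\rho(e(D))$ leaves. ∎

*Proof of Theorem 5.1.* It remains to bound the supply. Let $U$ be the value of the outputs counted in Lemma 5.3 that belong to correct clients. A correct client spends each output at most once, and transactions conserve value. So $U$ equals the correct clients' initial money, plus the payments in $\mathcal T$ from faulty to correct clients, minus the payments in $\mathcal T$ from correct to faulty clients. Every payment accepted by a correct client lies in $\mathcal T$, and every payment in $\mathcal T$ with a correct payer has been issued. By (2), the supply is at most $U\le\rho(e(D))X$. ∎

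### 5.3 Implications of Theorem 5.1

By Accuracy, $e(D)$ is at most the number of faulty validators. Since $\rho$ is nondecreasing, Affidavit has inflation at most $\rho(f)$ at every $f$. Clients forward their records, so in a fair execution every correct validator eventually holds the evidence against $E(D)$.

The damage also scales with the amount of money that passes through the attackers' hands.

**Corollary 5.4.** *Suppose that at most $f$ validators are faulty and $\rho(f)<\infty$. Let $Y$ be the faulty clients' initial money plus all payments issued to them by correct clients. In Affidavit, correct clients accept at most $\rho(f)Y$ from faulty clients.*

*Proof.* Use the forest of Lemma 5.3. Take a unit that a correct client accepted from a faulty one, and follow its proper ancestors for as long as they belong to faulty clients. The last of these is one of the $Y$ units. The accepted units that lead to the same one form an antichain, so there are at most $\rho(f)$ of them. ∎

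### 5.4 Optimality

The next theorem completes the proof of Theorem 1.1. Both results of this subsection are proved in Appendix A.

**Theorem 5.5.** *Every $t$-live monetary system has inflation at least $\rho(f)$ at $f$.*

The attack behind the first term of (1) passes the money along a chain of clients, using one fixed quorum. Before each step, $g$ members of that quorum with a clean history join the $t$ validators outside it to pay the same money to a victim. They then pretend that this never happened.

**Theorem 5.6.** *Suppose that there are no signatures, so that a faulty process can send any message on its own channels. If $N\le3t$, every $t$-live monetary system has unbounded inflation at $t$.*

Signatures thus raise the threshold for bounded inflation from one third to one half, although they do not raise the threshold for exact conservation of money.

## 6 Incentive Analysis

We return to the threats left open in [1]. Suppose that $b$ validators are Byzantine and that a coalition of $k$ rational validators may use side channels and control any number of clients. Call a system *ransom-proof* if nothing these $b+k$ validators do can block a payment between correct clients. This means that the system is $(b+k)$-live.

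By Theorem 5.5, a ransom-proof system that conserves money exactly, even against the Byzantine validators alone, needs $N>3b+2k$. At $N=3b+1$ the opening for ransom is therefore present in every system that conserves money. Closing it permits some counterfeiting, which we now make unprofitable.

Each validator posts a *bond* worth $\beta$. Bonds are separate from the $X$ circulating units and cannot be withdrawn. Clients post none. A *punishment rule* maps the joint state of the correct clients to a set of validators, who forfeit their bonds. It must never name a correct validator. A system is *$f$-collusion-proof* if, at every point of every execution with at most $f$ faulty validators, the overdraft is at most the value of the forfeited bonds. The deviators as a group then gain nothing from counterfeiting.

**Theorem 6.1.** *Let $f\ge1$. A $t$-live system can be $f$-collusion-proof with a finite bond if and only if $t<N/2$ and $f<N-t$. In that case the least bond is*

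$$\beta^*=X\max_{1\le e\le f}\frac{\rho(e)-1}{e}\ \le\ X,$$

*and Affidavit attains it.*

*Proof.* In Affidavit, punish $E(D)$, with $D$ as in Theorem 5.1, and let $e=e(D)\le f$. The overdraft is at most $(\rho(e)-1)X$. This is $0$ if $e=0$ and at most $e\beta^*$ otherwise.

Conversely, in any $t$-live system, Theorem 5.5 gives an execution in which at most $e$ faulty validators produce an overdraft of at least $(\rho(e)-1)X$. At most $e$ bonds are forfeited. If $\rho(f)=\infty$, the overdraft is unbounded and no bond suffices.

Finally, for $1\le e<q$ we have $e/g\le e$ and $t\le q-1\le e(q-e)$. Hence $\rho(e)-1\le e$ and $\beta^*\le X$. ∎

**Corollary 6.2.** *Let $b+k\ge1$. A system can be both ransom-proof and $(b+k)$-collusion-proof with a finite bond if and only if $N>2(b+k)$. The least bond is then $0$ if $N>3(b+k)$, and $X/(N-2b-2k)$ otherwise.*

*Proof.* Put $t=f=b+k$ and use $\rho(e)-1=\lfloor e/g\rfloor$ for $e\le t$. ∎

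At $N=3b+1$, this covers every coalition of up to $b/2$ rational validators. For instance, with $N=100$, $b=33$ and $k=6$, payments between correct clients always complete, the supply never exceeds $2X$, and a bond of $X/22$ per validator is necessary and sufficient.

## 7 Discussion and Future Work

An asynchronous monetary system needs a correct supermajority to conserve money exactly. With signatures, a correct majority keeps money spendable and its supply bounded, and (1) gives the exact bound. Three directions remain open.

**Stronger Game Theoretic Guarantees.** Theorem 6.1 bounds the joint profit of all deviators. It does not establish a robust equilibrium in the sense of [20], since Byzantine validators could sacrifice their bonds for a rational partner. It also leaves aside the communication costs that the fees of [1] address. It would be useful to treat fees and bonds in one analysis.

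**Latency and Message Size.** The number of grades is $\Theta(s^2)$, which grows as $t$ approaches $N/2$. We do not know whether optimal inflation can be achieved in a number of rounds independent of $t/N$, or with much shorter messages.

**Changing the Validators.** We assumed a fixed validator set and bonds that cannot be withdrawn. Withdrawal can let attackers escape punishment when delays are unbounded [17]. It remains to determine which forms of reconfiguration preserve a finite inflation bound.

## A Deferred Proofs

Fix an arbitrary $t$-live monetary system.

**Lemma A.1.** *Let $S$ consist of at least $q$ validators and two clients $c$ and $d$, all of which have followed the protocol in a finite execution. Suppose that $c$ has balance $X$. Then the execution has a finite extension in which $c$ pays $X$ to $d$ and $d$ accepts. In the extension only members of $S$ take steps, they follow the protocol, and only messages between them are delivered.*

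*Proof.* Regard all processes outside $S$ as faulty and silent from now on. Let $c$ issue the payment and schedule $S$ fairly. At most $t$ validators are faulty, so $d$ accepts by Validity. ∎

*Proof of Theorem 5.5.* We give one attack for each term of (1). In both, every signature is produced by its owner.

**First attack.** Split the validators into a set $Q$ of size $q$ and a set $B$ of size $t$. If $g>0$ and $f<q$, let $r=\lfloor f/g\rfloor$ and choose disjoint sets $I_1,\dots,I_r\subseteq Q$ of size $g$. If $g\le0$, let $r$ be arbitrary and let all $I_j$ be empty. In either case $|B\cup I_j|\ge q$. Take new clients $c_1,\dots,c_r$ and $d_1,\dots,d_r$.

By Lemma A.1 there is an execution $\alpha_1\cdots\alpha_r$, with no deviations, such that in $\alpha_j$ only $Q\cup\{c_{j-1},c_j\}$ take steps and $c_j$ accepts $X$ from $c_{j-1}$. We insert an extra payment before each $\alpha_j$.

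Suppose that the construction has reached the start of $\alpha_j$, and that:

- only $I_1,\dots,I_{j-1}$ and $c_0,\dots,c_{j-2}$ have deviated;
- the members of $Q$ and the clients $c_i$ are in the same states as after $\alpha_1\cdots\alpha_{j-1}$; and
- the messages among them that are in transit after $\alpha_1\cdots\alpha_{j-1}$ are available for delivery.

Then all members of $B\cup I_j\cup\{c_{j-1},d_j\}$ have followed the protocol, and $c_{j-1}$ has balance $X$. Extend the execution by Lemma A.1 until $d_j$ accepts $X$.

Now $I_j$ and $c_{j-1}$ deviate. They return to their states from before this extension, and they resend the messages among themselves that were then in transit. No other member of $Q$, and no other $c_i$, has taken a step. No other message needed by $\alpha_j\cdots\alpha_r$ has been delivered. We can therefore run $\alpha_j$ unchanged, delaying all other messages. This restores the three conditions for $j+1$.

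At the end, $d_1,\dots,d_r$ and $c_r$ are correct and each has balance $X$. If $g>0$, at most $rg\le f$ validators have deviated, and the inflation is at least $1+\lfloor f/g\rfloor$. If $g\le0$, no validator has deviated, and the inflation is unbounded.

**Second attack.** This is the partition argument behind the bound of [6]. If $f<q$, choose a set $F$ of $f$ validators and disjoint sets $G_1,\dots,G_m$ of $q-f$ other validators, where

$$m=\left\lfloor\frac{N-f}{q-f}\right\rfloor=1+\left\lfloor\frac t{q-f}\right\rfloor .$$

If $f\ge q$, choose $F$ of size $q$, let $m$ be arbitrary, and let all $G_i$ be empty.

For each $i$, apply Lemma A.1 to the empty execution with $S=F\cup G_i\cup\{c_0,d_i\}$, where $d_i$ is a new client. Run these $m$ executions one after another, with $F$ and $c_0$ returning to their initial states in between. Each $G_i$ and each $d_i$ follows the protocol, and each $d_i$ ends with balance $X$. The inflation is at least $m$.

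Together the two attacks give $\rho(f)$ in every case. ∎

*Proof of Theorem 5.6.* Partition the validators into sets $V_0,V_1,V_2$ of size at most $t$, and fix $M\ge1$. We build an auxiliary system on positions $0,\dots,3M$. Position $i$ holds a copy of each validator in $V_{i\bmod3}$ and a new client $d_i$. Positions $3,6,\dots,3M$ also hold a copy of $c_0$. All copies start in their initial states and follow the protocol.

Copies with the same name are at least three positions apart. A message sent from position $i$ goes to the unique copy of its addressee at position $i-1$, $i$ or $i+1$, and is dropped if there is none.

Run this system fairly. The copy of $c_0$ at position $i$ pays $X$ to $d_i$. Whenever $d_i$ with $i\ge1$ accepts a payment of $X$, it pays $X$ to $d_{i-1}$.

Fix $i<3M$. The processes at positions $i$ and $i+1$ have distinct names, include at least $N-t$ validators, and receive all messages they send to each other. Every other message they receive comes from position $i-1$ or $i+2$, so its sender's name does not occur at positions $i$ and $i+1$. Without signatures, a faulty process of that name can send the same message. Their joint behavior is therefore that of a fair execution of the real system in which they are exactly the correct processes.

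Each payment has its payer and payee within two adjacent positions, so by Validity it is accepted. Hence $d_0$ eventually accepts $M$ payments of $X$. In the real execution corresponding to $i=0$, at most $t$ validators are faulty and the supply reaches at least $MX$. Since $M$ is arbitrary, the inflation is unbounded. ∎
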